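# A Logarithmic Barrier for Moment Bounds on Jensen's Gap with Applications to Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Jensen's gap for the logarithm, $\log\mathbb EX-\mathbb E\log X$, lies between $0$ and $\log(\mathbb EX\,\mathbb EX^{-1})$. Recent work refines both ends of this interval using moments of order up to $2k-1$. We determine how much any distribution-free bound can gain from these moments. If $\log X$ has a log-concave density, neither end can move by more than $2\log k$, however large the gap is. This value is the exact supremum for every $k$, whereas the Taylor bounds never gain more than $4$. Without any shape assumption, a Cheeger inequality with constant $C$ limits the gain to $2\log k+\log(C+2)$, which is optimal to within one nat for large $C$. The latter result covers Gaussian variational autoencoders with arbitrary Lipschitz decoders and any number of importance samples. Both barriers follow from new lower bounds on the smallest zero of an orthogonal polynomial.

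## 1 Introduction

For a convex function $f$ and a random variable $X$, Jensen's inequality gives the sign of the difference

$$\mathcal{JG}(f,X)=\mathbb Ef(X)-f(\mathbb EX),$$

known as *Jensen's gap*, but not its size. The size matters in variational inference. There $f=-\log$, $X$ is an importance weight, and the gap, which we abbreviate to $\mathcal{JG}(X)$, separates the evidence lower bound (ELBO) from the log-likelihood.

Struski et al. [1] worked with the first order estimate

$$0\le \mathcal{JG}(X)\le\Delta:=\log(\mathbb EX\,\mathbb EX^{-1}).\tag{1}$$

Mazur, Dziarmaga, Kościelniak and Struski [2] then obtained bounds of every odd order. With $m=\mathbb EX$ and $\Theta(x)=\sum_{i=1}^{2k-1}(-1)^{i+1}x^i/i$, their Theorem 4 reads

$$-\mathbb E\,\Theta(X/m-1)\le\mathcal{JG}(X)\le\mathbb E\,\Theta(m/X-1).\tag{2}$$

These bounds are accurate for concentrated $X$ and deteriorate as $X$ spreads out. It is natural to ask how much of this is due to Taylor's expansion, and how much to the moments themselves.

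In this paper, we answer the question when $\log X$ is log-concave, which includes the gamma and log-normal examples of [2]. The bounds (2) improve either end of (1) by at most $4$. The best use of the same moments improves it by at most $2\log k$, and can come arbitrarily close to that value. Certifying a gap of $G$ nats therefore requires $k\ge e^{G/2}$ for *every* distribution in the class. We prove a similar barrier under an isoperimetric assumption and verify that assumption for variational autoencoders (VAEs). We also quantify what can be gained by using positive and negative moments together.

## 2 Related Work

In the general setting, Taylor-type estimates of Jensen's gap appear in [2, 3, 4]. Optimal bounds from prescribed moments belong to the theory of Chebyshev, Markov and Krein [5, 6], and are given by quadrature rules. That theory computes the optimum for a given moment sequence. Our question is how large the optimum can be over a nonparametric class of distributions.

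For the logarithm, the closest work known to us is by Sao [7], who studies log-determinants. He gives moment-constrained bounds and shows that finitely many positive moments do not determine $\mathbb E\log X$. He also constructs spectra along which every continuous estimator fails. Our barriers are quantitative, have sharp dependence on the order, and hold at every distribution of the class. They are counterparts, for exact moments, of the logarithmic limits on what samples can reveal, due to McAllester and Stratos [8] and Chatterjee and Diaconis [9].

Extreme zeros of orthogonal polynomials have been estimated for classical families [10], and for doubling weights with constants that depend on the weight [11]. To our knowledge, the inequalities in Theorems 2 and 3 are new. We borrow several standard tools: localization [12], Sonin's method [5, Section 7.3], counting sign changes (see [6], and [13] for log-concave laws), and the Lyapunov function approach to Cheeger inequalities [14].

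## 3 Theory

We first treat general nonincreasing convex functions and then specialize to the logarithm. Throughout, $k\ge2$, $X$ is a positive random variable with infinite support, and $m=\mathbb EX$. All moments used by a bound under discussion are assumed finite. We write $\mathcal P$ for the real polynomials of degree less than $k$, and $\mathcal E$ for a standard exponential variable.

### 3.1 General Bounds

For convex $f\colon(0,\infty)\to\mathbb R$, define

$$L_k(f,X)=\inf\{\mathcal{JG}(f,X'):\ X'>0,\ \mathbb EX'^j=\mathbb EX^j\text{ for }1\le j\le 2k-1\}.$$

A lower bound that depends only on these moments, and is valid for all positive random variables, cannot exceed $L_k(f,X)$. This applies in particular to the lower bound in [2, Theorem 2].

**Theorem 1 (Classical; see [5, 6]).** *There is a random variable $X^*$ with $k$ values $0<x_1<\dots<x_k$ that has the same moments as $X$ up to order $2k-1$. If $f^{(2k)}\ge0$, then $L_k(f,X)=\mathcal{JG}(f,X^*)$.*

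The law of $X^*$ is the Gauss quadrature rule, and the $x_i$ are the zeros of the $k$th orthogonal polynomial of $X$. The second assertion holds because the Hermite interpolant of $f$ at the doubled nodes lies below $f$.

The central quantity of the paper is

$$\kappa_k(X)=\frac m{x_1}=\max_{0\ne p\in\mathcal P}\frac{\mathbb EX\ \mathbb E\,p(X)^2}{\mathbb E\{Xp(X)^2\}}.\tag{3}$$

To see the equality, replace $X$ by $X^*$. The maximum is attained at $p(x)=\prod_{i\ge2}(1-x/x_i)$. For nonincreasing $f$, the choice $X'=X^*$ gives

$$L_k(f,X)\le f\big(m/\kappa_k(X)\big)-f(m).\tag{4}$$

Let $P_n$ be the Legendre polynomials, with $P_n(1)=1$. The polynomial $\rho(x)=\sum_{n<k}(2n+1)P_n(1-2x)$ satisfies $\int_0^1\rho p=p(0)$ for $p\in\mathcal P$. Also, $\rho(0)=k^2$ and $\rho(1)=(-1)^{k-1}k$. By the Cauchy–Schwarz inequality and rescaling,

$$\frac1{v-u}\int_u^v p^2\ge\frac{p(u)^2}{k^2}\qquad(p\in\mathcal P,\ u<v).\tag{5}$$

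**Lemma 1.** *Let $w$ be a positive continuous probability density on $[u,v]$ with orthonormal polynomials $p_n$, and let $K=\sum_{n<k}p_n^2$. If $w$ is nonincreasing, then $K(u)\le k^2$. If $w$ is nondecreasing, then $K(u)\ge k^2$.*

*Proof.* Recall that $K(x)=\max_{0\neq p\in\mathcal P}p(x)^2/\int p^2w$. A nonincreasing density is a mixture of uniform densities on intervals $[u,z]$, so the first claim follows from (5).

For the second, apply the affine map that sends $u$ to $1$ and $v$ to $-1$. The density becomes a mixture of uniform densities on intervals $[-1,z]$. It suffices to find $r\in\mathcal P$ with $r(1)=k$ whose mean square on each such interval is at most $1$. Put $P=P_{k-1}$ and

$$r=P+\frac{(1+t)P'}k,\qquad S=P^2+\frac{(1-t^2)P'^2}{k^2}.$$

Since $P'(1)=k(k-1)/2$, we have $r(1)=k$. Legendre's equation $(1-t^2)P''=2tP'-k(k-1)P$ gives

$$S'=\frac{2PP'}k+\frac{2tP'^2}{k^2},\qquad\text{and hence}\qquad\big((1+t)S\big)'=r^2 .$$

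So the mean square of $r$ on $[-1,z]$ is $S(z)$. Finally, $S\le S_0:=P^2+(1-t^2)P'^2/(k(k-1))$, and $S_0'=2tP'^2/(k(k-1))$ has the sign of $t$. Thus $S_0\le S_0(\pm1)=1$. ∎

We can now prove the main inequality.

**Theorem 2.** *If $\log X$ has a log-concave density, then $\kappa_k(X)\le k^2$. Equivalently,*

$$\mathbb EX\ \mathbb E\,p(X)^2\le k^2\,\mathbb E\{Xp(X)^2\}\qquad(p\in\mathcal P).\tag{6}$$

*Proof.* We use the one-dimensional case of [12, Theorem 2.7]. Let $f_1,\dots,f_4$ be nonnegative continuous functions on $\mathbb R$, and suppose that

$$\int f_1g\int f_2g\le\int f_3g\int f_4g$$

whenever $g$ is a function $e^{ay}$, $a\in\mathbb R$, restricted to a compact interval. Then the inequality holds for every compactly supported log-concave $g$.

Take $f_1=e^y$, $f_2=p(e^y)^2$, $f_3=k^2$ and $f_4=e^yp(e^y)^2$. Monotone convergence removes the restriction to compact support. It therefore suffices to prove (6) when $X$ has density proportional to $x^{a-1}$ on $[u,v]$, where $0<u<v$. By continuity, we may assume $a\neq0$.

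Let $w$ be the probability density proportional to $x^a$ on $[u,v]$, and let $K$ be as in Lemma 1. Then (6) reads

$$\int p^2\,\frac wx\le k^2\int\frac wx\,\int p^2w .$$

Since $p(x)^2\le K(x)\int p^2w$, it is enough to show that

$$D:=\int(k^2-K)\,\frac wx\ge0 .$$

Orthonormality gives $\int p_np_n'w=0$ and $\int xp_np_n'w=n$. Hence

$$\int(k^2-K)w=k^2-k,\qquad\int K'w=0,\qquad\int xK'w=k^2-k .$$

Using $w'=aw/x$, we compute

$$\big((v-x)(k^2-K)w\big)'=-(k^2-K)w-(v-x)K'w+a\,\frac{v-x}x\,(k^2-K)w .$$

The integrals of the first two terms on the right cancel. Integration over $[u,v]$ therefore yields

$$(v-u)\,w(u)\,\big(K(u)-k^2\big)=a\,\big(vD-(k^2-k)\big).$$

By Lemma 1, the left side is nonnegative for $a>0$ and nonpositive for $a<0$. In both cases $vD\ge k^2-k>0$. ∎

Some assumption on $X$ is necessary. For a variable with two values, three moments already certify the whole gap, which can be arbitrarily large. However, log-concavity can be replaced by a quantitative form of connectedness. We say that $Y$ satisfies the *Cheeger inequality with constant $C$* if

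$$\mathbb E|\varphi(Y)-\mathbb E\varphi(Y)|\le C\,\mathbb E|\varphi'(Y)|\tag{7}$$

for all bounded, continuously differentiable $\varphi$. Applying (7) to $R\tanh(\varphi/R)$ and letting $R\to\infty$ extends it to unbounded $\varphi$ with $\varphi(Y)$ integrable.

**Theorem 3.** *If $\log X$ satisfies (7), then $\kappa_k(X)\le(C+2)k^2$.*

*Proof.* Let $s=x_1$ and $p(x)=\prod_{i\ge2}(1-x/x_i)$. Then $p(0)=1$, $|p|\le1$ on $[0,2s]$, and $\mathbb E\{(X-s)p(X)^2\}=0$. Consequently $F:=\mathbb P(X\le s)$ is positive, and

$$\mathbb E\{(X-s)_+p(X)^2\}=\mathbb E\{(s-X)_+p(X)^2\}\le sF.\tag{8}$$

Define

$$\Phi(x)=\int_0^x(1-s/t)_+\,p(t)^2\,dt,\qquad\varphi(y)=\Phi(e^y).$$

The variable $\Phi(X)$ is nonnegative and integrable, and it vanishes when $X\le s$. Therefore

$$\mathbb E|\Phi(X)-\mathbb E\Phi(X)|=2\,\mathbb E\big(\mathbb E\Phi(X)-\Phi(X)\big)_+\ge2F\,\mathbb E\Phi(X).$$

Since $\varphi'(\log x)=(x-s)_+p(x)^2$, inequalities (7) and (8) give $2\,\mathbb E\Phi(X)\le Cs$.

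On the other hand, for $x>2s$, inequality (5) gives

$$2\Phi(x)\ge\int_{2s}^xp^2\ge\frac x{k^2}-2s .$$

The bound $2\Phi(x)\ge x/k^2-2s$ is trivial for $x\le2s$. Taking expectations, we obtain $m/k^2-2s\le Cs$, as claimed. ∎

The next theorem shows that the resulting bounds on $L_k$ are sharp.

**Theorem 4.** *(i) Let $f$ be convex and nonincreasing, with $f(x)/x\to0$ as $x\to\infty$. Over all $X$ with mean $1$ and log-concave $\log X$,*

$$\sup_X L_k(f,X)=f(k^{-2})-f(1).$$

*The supremum is approached when $\log X$ is uniform on an interval whose length tends to infinity.*

*(ii) Over all $X$ for which $\log X$ satisfies (7), with $k$ fixed and $C\to\infty$,*

$$\sup_X L_k(-\log,X)\ge\log\frac{C(k^2-1)}2-o(1).$$

*Proof.* We start with a general claim. Let $f$ be as in (i), and let $p\in\mathcal P$ satisfy $p(0)=1$. Suppose that positive variables $X_T$ have means $m_T\to0$ and satisfy $\mathbb E\{X_Tp(X_T)^2\}/m_T\to\lambda>0$. Then

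$$\liminf_{T\to\infty}L_k(f,X_T/m_T)\ge f(\lambda)-f(1).\tag{9}$$

To prove this, fix $\lambda'>\lambda$ and choose $\delta>0$ with $\min_{[0,\delta]}p^2>\lambda/\lambda'$. For large $T$, every $X'$ sharing the first $2k-1$ moments of $X_T$ satisfies

$$\mathbb E\{X';X'\le\delta\}\le\lambda'm_T,\qquad\varepsilon:=\mathbb P(X'>\delta)\le m_T/\delta .$$

Jensen's inequality on each of the two events, together with monotonicity of $f$, gives

$$\mathbb Ef(X'/m_T)\ge(1-\varepsilon)f\Big(\frac{\lambda'}{1-\varepsilon}\Big)+\varepsilon f\Big(\frac1\varepsilon\Big),$$

where the last term is omitted if $\varepsilon=0$. The right side tends to $f(\lambda')$ uniformly in $X'$. Letting $\lambda'\downarrow\lambda$ proves (9).

(i) The upper estimate follows from (4) and Theorem 2. For the lower estimate, let $\log X_T$ be uniform on $[-T,0]$ and take $p=\rho/k^2$. Then $m_T=(1-e^{-T})/T$ and $\lambda=\int_0^1p^2=k^{-2}$, so (9) applies.

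(ii) Let $a=2/C<1$ and $\log X_T=\min(\mathcal E/a-T,0)$. For bounded, absolutely continuous $\psi$,

$$\mathbb E|\psi(\mathcal E)-\mathbb E\psi(\mathcal E)|\le2\,\mathbb E|\psi(\mathcal E)-\psi(0)|\le2\,\mathbb E|\psi'(\mathcal E)| .$$

Hence $\log X_T$ satisfies (7). The variable $X_T$ has density $ae^{-aT}x^{-a-1}$ on $(e^{-T},1)$ and an atom of mass $e^{-aT}$ at $1$. Thus $m_T\sim e^{-aT}/(1-a)$. Take

$$p(x)=\frac{k\rho(x)+(-1)^k\rho(1-x)}{k^3-k}.$$

The properties of $\rho$ give $p(0)=1$, $p(1)=0$ and $\int_0^1p^2=1/(k^2-1)$. So (9) applies with

$$\lambda=a(1-a)\int_0^1x^{-a}p(x)^2dx=\frac{2+o(1)}{C(k^2-1)}.\qquad∎$$

### 3.2 Bounds for Logarithmic Function

Write $L_k(X)=L_k(-\log,X)$. The upper bound in (2) uses the mean and $2k-1$ negative moments. Its optimal counterpart is

$$U_k(X)=\sup\{\mathcal{JG}(X'):\ X'>0,\ \mathbb EX'^j=\mathbb EX^j\text{ for }-(2k-1)\le j\le1\}.$$

Both quantities are unchanged when $X$ is rescaled.

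For an integer $l\ge0$, apply the Gauss rule with $k+l$ nodes to the measure $x^{-2l}\,\mathbb P(X\in dx)$, and multiply the result by $x^{2l}$. This gives a positive variable $X^*_l$ with $k+l$ values that shares the moments of $X$ of orders $-2l,\dots,2k-1$. In particular, $X_0^*=X^*$. One more moment can be matched at negligible cost.

**Lemma 2.** *There are positive variables $X'$ that share the moments of $X$ of orders $-2l-1,\dots,2k-1$ and have $\mathbb E\log X'$ arbitrarily close to $\mathbb E\log X_l^*$.*

*Proof.* Let $\pi$ be the polynomial of degree $k+l$ that vanishes at the values of $X_l^*$ and has $\pi(0)=1$. The function $x^{-2l-1}(1-\pi(x)^2)$ is a combination of the matched powers. Hence $\mathbb E(X_l^*)^{-2l-1}\le c:=\mathbb EX^{-2l-1}$.

Add an atom of mass $c\varepsilon^{2l+1}$ at $\varepsilon$. This changes the $2(k+l)$ matched moments, including the total mass, by $O(\varepsilon)$. The Jacobian of these moments with respect to the original nodes and weights is a nonzero multiple of a confluent Vandermonde determinant. By the inverse function theorem, an $O(\varepsilon)$ change of those nodes and weights restores the moments.

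As $\varepsilon\to0$, the logarithmic mean of the new law tends to $\mathbb E\log X_l^*$, while its moment of order $-2l-1$ tends to a number greater than $c$. A suitable mixture of this law with that of $X_l^*$ has the required moments. ∎

**Theorem 5.** *If $\log X$ has a log-concave density, then*

$$L_k(X)\le2\log k,\qquad U_k(X)\ge\Delta-2\log k.\tag{10}$$

*For every $k$, the constant $2\log k$ is optimal in both inequalities. If $\log X$ satisfies (7) instead, then (10) holds with $2\log k+\log(C+2)$ in place of $2\log k$.*

*Proof.* By (4), $L_k(X)\le\log\kappa_k(X)$, so the claims about $L_k$ follow from Theorems 2, 3 and 4(i).

Every $X'$ in the definition of $U_k(X)$ satisfies $\mathcal{JG}(X')=\Delta-\mathcal{JG}(1/X')$. Theorem 1 and Lemma 2, applied to $1/X$ with $l=0$, therefore give

$$U_k(X)=\Delta-L_k(1/X).$$

Both hypotheses are invariant under $X\mapsto1/X$, and so is the family of log-uniform laws. The claims about $U_k$ follow. ∎

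By Theorem 4(ii), the constant in the Cheeger case exceeds the optimal one by at most $\log(8/3)+o(1)$ as $C\to\infty$. This is less than one nat.

**Comparison with the Taylor bounds.** The gain of $2\log k$ is approached by the computable rule of Theorem 1. In contrast, the gain of (2) is bounded uniformly in $k$.

**Theorem 6.** *If $\log X$ has a log-concave density, then for every $k$ the lower bound in (2) is at most $4$, and the upper bound in (2) is at least $\Delta-4$.*

*Proof.* Let $Z=X/m$ or $Z=m/X$, respectively. In both cases $\mathbb EZ\ge1$, and the gain over (1) equals

$$\gamma=\log\mathbb EZ-\mathbb E\,\Theta(Z-1)=\mathcal{JG}(Z)-\mathbb ER(Z),$$

where

$$R(z)=\Theta(z-1)-\log z=\int_1^z\frac{(t-1)^{2k-1}}t\,dt\ge0 .$$

For $t\ge2$ the integrand is at least $(t-1)^2/2$. Hence $R\ge(\psi-1)/6$, where $\psi(z)=(z-1)_+^3$. Put $V=Z/\mathbb EZ$, so that $\psi(Z)\ge\psi(V)$.

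Choose $v>0$ with $v-\log(1+v)=\mathcal{JG}(Z)$, and let $B=(1+v)e^{-v\mathcal E}$. Then $\mathbb EB=\mathbb EV$ and $\mathbb E\log B=\mathbb E\log V$. We claim that $\mathbb E\psi(V)\ge\mathbb E\psi(B)$.

The density of $\log B$ is log-affine on a left half-line and zero beyond it. By log-concavity, the density of $\log V$ minus that of $\log B$ has signs $-,+,-,+$ on four consecutive intervals. Here signs are weak and intervals may be empty.

The function $\mathbb P(V>z)-\mathbb P(B>z)$ vanishes at $0$ and $\infty$ and is monotone on the corresponding intervals, so its signs are $+,-,+$. Its tail integral

$$J(z)=\mathbb E(V-z)_+-\mathbb E(B-z)_+$$

also vanishes at both ends, so its signs are $-,+$. Taylor's formula with integral remainder gives

$$\int_0^\infty\frac{J(z)}{z^2}\,dz=\mathbb E\log B-\mathbb E\log V=0,$$

$$\mathbb E\psi(V)-\mathbb E\psi(B)=\int_0^\infty z^2\psi''(z)\,\frac{J(z)}{z^2}\,dz .$$

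Since $z^2\psi''(z)$ is nondecreasing, the claim follows.

From $\mathbb EB^j=(1+v)^j/(1+jv)$ we obtain

$$\mathbb E\psi(B)\ge\mathbb E(B-1)^3=\frac{2v^3(v-1)}{(1+2v)(1+3v)}\ge\frac{v^2-2v}3 .$$

If $v\le5$, then $\gamma\le\mathcal{JG}(Z)\le5-\log6<4$. If $v>5$, then

$$\gamma\le\frac{10v}9-\frac{v^2}{18}+\frac16-\log(1+v)\le\frac{50}9+\frac16-\log6<4.\qquad∎$$

**Combining positive and negative moments.** One may also let each end of the interval use all the moments that occur in (2). Let $H_n=\sum_{j\le n}1/j$.

**Theorem 7.** *Let $\log X$ have a log-concave density with standard deviation $\sigma$, and put*

$$\Gamma=2\log k+\frac{2H_{k-1}}\sigma\,\Delta+\frac1e .$$

*Consider bounds on $\mathcal{JG}$ that are valid for all positive variables and depend only on the integer moments of orders $|j|\le2k-1$. At $X$, every such lower bound is at most $\Gamma$, and every such upper bound is at least $\Delta-\Gamma$. The coefficient $2H_{k-1}$ cannot be decreased.*

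*Proof.* By the symmetry $X\mapsto1/X$, it suffices to treat lower bounds. Put $l=k-1$. By Lemma 2, it is enough to show that $\mathcal{JG}(X_l^*)\le\Gamma$.

Let $X_l^*$ take the values $t_1<\dots<t_{2k-1}$ with probabilities $w_i$. Applying (6) to $p(x)=\prod_{i>k}(x-t_i)$ gives

$$\sum_{i\le k}w_i\,(t_i-m/k^2)\,p(t_i)^2\ge0,$$

so $t_k\ge m/k^2$. Let $W=\sum_{i<k}w_i$. Since $\sum_iw_im/t_i=e^\Delta$, concavity of the logarithm yields

$$\mathcal{JG}(X_l^*)=\sum_iw_i\log\frac m{t_i}\le2\log k+W\log\frac{e^\Delta}W\le2\log k+W\Delta+\frac1e .$$

It remains to show that $W\le2H_l/\sigma$. The polynomial $q(z)=\prod_{i<k}(1-t_iz)$ vanishes at $1/t_i$ for $i<k$, and its value at $1/t_i$ lies in $(0,1)$ for $i\ge k$. Hence

$$W\le\mathbb E\{1-q(1/X)^2\}.\tag{11}$$

We claim that every polynomial $q$ of degree at most $l$ with $q(0)=1$ satisfies

$$\int_u^v\frac{1-q(z)^2}z\,dz\le2H_l\qquad(0<u<v).\tag{12}$$

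By scaling, assume $v=1$. The polynomial $q_*$ that maximizes the left side is orthogonal in $L^2[u,1]$ to all polynomials of degree less than $l$. Its zeros thus lie in $(u,1)$, so $0\le q_*\le1$ on $[0,u]$. Write $q_*=Q+zr$, where $Q(z)=P_l(1-2z)$ and $\deg r<l$. Extending the integral to $[0,1]$ and using the orthogonality of $Q$ twice, we obtain

$$\int_u^1\frac{1-q_*^2}z\le\int_0^1\frac{1-Q^2}z-\int_0^1zr^2,\qquad\int_0^1\frac{1-Q^2}z=\int_0^1\frac{1-Q}z=2H_l .$$

The last equality follows by integrating the Christoffel–Darboux identity

$$\frac{P_{n-1}(t)-P_n(t)}{1-t}=\frac1n\sum_{j<n}(2j+1)P_j(t)$$

over $[-1,1]$ and summing over $1\le n\le l$. This proves (12).

The density of $-\log X$ is at most $1/\sigma$ [15, Lemma 5.5], and its superlevel sets are bounded intervals. Integrating (12) over the levels and using (11) gives $W\le2H_l/\sigma$.

For sharpness, fix $a\in(0,1)$ and let $\log X$ be $\mathcal E/a$ conditioned to lie in $[0,T]$. As $T\to\infty$, we have $\sigma\to1/a$, $m\to\infty$, $\Delta=\log m+O(1)$, and

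$$\mathbb E\,Q(1/X)^2\to\lambda:=a\int_0^1Q(z)^2z^{a-1}dz .$$

Fix $\lambda'>\lambda$. Since $Q(0)=1$, there is $M>1$ such that, for large $T$, every $X'$ with the prescribed moments has $\mathbb P(X'>M)\le\lambda'$. Jensen's inequality on this event gives $\mathbb E\log X'\le\log M+\lambda'\log m+1/e$. So the optimal lower bound is at least $(1-\lambda')\Delta-O(1)$. Finally, as $a\to0$,

$$\frac{1-\lambda}a=\int_0^1(1-Q^2)z^{a-1}dz\to2H_l.\qquad∎$$

If $Y,Y'$ are independent copies of $\log X$, then $e^\Delta=\mathbb E\cosh(Y-Y')\ge\cosh(\sqrt2\sigma)$, because $\cosh\sqrt t$ is convex in $t$. Hence $\Gamma/\Delta=O((\log k)/\sigma)$ for $\sigma\ge1$. Even with moments of both signs, halving the interval (1) requires $k\ge e^{\Omega(\sigma)}$.

**Bounds for sample means.** The tightening procedure of [2] applies (2) to the mean $\overline X$ of $n$ independent copies of $X$. The barrier holds uniformly in $n$.

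**Corollary 1.** *If $\log X$ satisfies (7), then so does $\log\overline X$, with the same constant, and Theorem 5 applies to $\overline X$. If $\log X$ is log-concave, then $L_k(\overline X)\le2\log k$.*

*Proof.* Let $F=\varphi\big(\log\frac1n\sum_ie^{Y_i}\big)$, where the $Y_i$ are independent copies of $\log X$. Let $\mathbb E_i$ denote integration over $Y_i$. Since $F-\mathbb EF=\sum_i\mathbb E_1\cdots\mathbb E_{i-1}(F-\mathbb E_iF)$,

$$\mathbb E|F-\mathbb EF|\le\sum_i\mathbb E|F-\mathbb E_iF|\le C\sum_i\mathbb E|\partial_iF|=C\,\mathbb E|\varphi'(\log\overline X)| .$$

For the second claim, the mean of $n$ independent copies of $X^*$ shares the first $2k-1$ moments of $\overline X$. By Theorem 2, it is at least $m/k^2$. ∎

## 4 Applications

### 4.1 Functions of Gaussian Variables

The models in [2] need not have log-concave log-weights, but Theorem 3 still applies to them.

**Theorem 8.** *Let $\xi\sim\mathcal N(0,I_d)$, and let $h$ be locally Lipschitz with $|\nabla h(\xi)|\le A_0+A_1|\xi|$ almost everywhere. Then $h(\xi)$ satisfies (7) with $C=16(A_0+A_1\sqrt d)$.*

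*Proof.* We use Pisier's inequality [16, Theorem 2.2]: for locally Lipschitz $F$,

$$\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\ \mathbb E|\nabla F|.\tag{13}$$

Put $\omega=(d+|\xi|^2)^{1/2}$. Let $u\ge0$ be bounded and locally Lipschitz, with median $0$ and $I:=\mathbb E\{|\nabla u|/\omega\}<\infty$.

The function $u/\omega$ also has median $0$, and $|\nabla(1/\omega)|\le1/(2\omega)$. A median minimizes the mean absolute deviation, so (13) gives

$$\mathbb E\frac u\omega\le\sqrt{\frac\pi2}\Big(I+\frac12\,\mathbb E\frac u\omega\Big),\qquad\text{hence}\qquad\mathbb E\frac u\omega\le\frac72I .$$

The vector field $b=\xi/\omega^2$ satisfies $|b|\le1/\omega$ and

$$\xi\cdot b-\operatorname{div}b\ge1-2d/\omega^2\ge1-2\sqrt d/\omega .$$

Gaussian integration by parts gives $\mathbb E\{u\,(\xi\cdot b-\operatorname{div}b)\}=\mathbb E\{b\cdot\nabla u\}\le I$. Therefore $\mathbb Eu\le(1+7\sqrt d)I\le8\sqrt d\,I$.

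Now let $F=\varphi\circ h$, where we may assume $\mathbb E|\varphi'(h)|<\infty$. Apply the last estimate to the positive and negative parts of $F-\operatorname{med}F$. Since $|\nabla h|\le(A_0/\sqrt d+A_1)\,\omega$,

$$\mathbb E|F-\mathbb EF|\le2\,\mathbb E|F-\operatorname{med}F|\le16\sqrt d\ \mathbb E\frac{|\nabla F|}\omega\le16(A_0+A_1\sqrt d)\,\mathbb E|\varphi'(h)|.\qquad∎$$

### 4.2 Model Averaging

Theorem 5 of [2] bounds the cross-entropy of a model average. It subtracts from the expected log-loss a lower bound on $\mathcal{JG}(p(x|\theta))$, where $\theta\sim\varrho$, averaged over the data point $x$.

Suppose that $\varrho=\mathcal N(\theta_0,SS^\top)$ and that $\theta\mapsto\log p(x|\theta)$ is $\Lambda(x)$-Lipschitz. By (13) and our Theorem 5, any distribution-free correction that is valid for each $x$ and uses the same moments is at most

$$2\log k+\mathbb E_x\log\big(2+\sqrt{\pi/2}\,\Lambda(x)\|S\|\big).$$

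This holds whatever the number of parameters.

### 4.3 Log-Likelihood Estimation

Fix a data point $x$. Consider a VAE with prior $\mathcal N(0,I_d)$, encoder $\mathcal N(\mu,SS^\top)$ with $S$ invertible, and decoder $\mathcal N(g(z),\tau^2I)$ with $g$ being $\Lambda$-Lipschitz. For $z=\mu+S\xi$, the importance weight satisfies

$$\log X=\text{const}-\frac{|x-g(z)|^2}{2\tau^2}-\frac{|z|^2}2+\frac{|\xi|^2}2 .$$

Differentiation shows that Theorem 8 applies with

$$A_0=\|S\|\Big(|\mu|+\frac{\Lambda|x-g(\mu)|}{\tau^2}\Big),\qquad A_1=1+\|S\|^2\Big(1+\frac{\Lambda^2}{\tau^2}\Big).$$

Combining this with Corollary 1 gives the following.

**Corollary 2.** *For any number of importance samples, a distribution-free correction based on the first $2k-1$ moments of $\overline X$ raises the importance-weighted ELBO $\mathbb E\log\overline X$ by at most*

$$2\log k+\log\big(2+16A_0+16A_1\sqrt d\big).$$

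*The same quantity limits the improvement of the upper bound (1) for $\overline X$ that can be obtained from the mean and the first $2k-1$ negative moments.*

For comparison, the gap itself can be linear in $d$. Take a constant decoder, $\mu=0$ and $S=2I$. Then $\log X=\text{const}-\frac32|\xi|^2$ is log-concave for $d\ge2$, all positive moments are finite, and $\mathcal{JG}(X)=(\frac32-\log2)d$. For $d=128$, the largest latent dimension in [2], the gap is about $103$ nats. By Theorem 5, five moments certify less than $2.2$ nats, and certifying half of the gap requires $k>10^{11}$.

## 5 Conclusions

We determined how far the moment bounds of [2] for the logarithm can be improved. For log-concave log-weights, they gain at most $4$ nats over each first order bound, while the supremum of the optimal gain is exactly $2\log k$. A Cheeger inequality gives the same dependence on $k$, which carries the barrier over to VAEs and Gaussian model averaging. In these settings, raising the order is an exponentially expensive way to close a large gap.

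**Limitations.** The barriers concern bounds that, like those of [1, 2], are valid for all positive variables and use integer moments. They do not restrict bounds that use fractional moments or assume a shape for the distribution. They are uninformative once the gap is below $2\log k$, as it may be after averaging many samples. We have not treated the exponential function, and the exact constant in Theorem 3 remains open.
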